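\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Rp}{\R_{\ge0}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\T}{^\mathsf{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Vsys}{\mathcal{V}^{\rm sys}}
\newcommand{\Vdiff}{\mathcal{V}^{\rm diff}}
\newcommand{\Lz}{L^2_{\mathcal{F}_0}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{im}

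\title{An Elementary Proof of the Feasibility Theorem for\\ Discounted LQG Control of Descriptor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mena, Pfurtscheller and Voigt characterized the feasibility of the discounted linear quadratic Gaussian problem for well-posed descriptor systems with a regular pencil. Their criteria use storage functions, the Kalman--Yakubovich--Popov inequality and the Lur'e equation, and their proof quotes the deterministic theory of that equation. We give a self-contained proof that needs no canonical forms, even matrix pencils or transfer functions. As in the original theorem, the index is arbitrary and the weights may be singular and indefinite. Maximal solutions of the inequality are linked to stabilizing solutions of the equation by a completed square in one direction and by an eigenvector of a contraction in the other. The criterion for existence and uniqueness of optimal controls follows as well.
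\end{abstract}

\section{Introduction}

Let $E,A\in\R^{n\times n}$ with $\det(sE-A)\not\equiv0$, let $B\in\R^{n\times m}$ and $N\in\R^{n\times n_w}$, and let $w$ be a Wiener process with respect to a filtration $(\mathcal F_t)_{t\ge0}$. This paper concerns the descriptor system
\[
\dd Ex(t)=(Ax(t)+Bu(t))\,\dd t+N\,\dd w(t)
\]
and the discounted cost
\[
\bE\int_0^\infty \e^{2\beta t}z(t)\T Mz(t)\,\dd t,\qquad
z=\begin{pmatrix}x\\u\end{pmatrix},\quad
M=\begin{bmatrix}Q&S\\S\T&R\end{bmatrix}=M\T,\quad \beta<0 .
\]
No sign condition is placed on $M$. For well-posed systems, \citet[Theorem~2]{MPV} describe when the infimum of the cost under a zero terminal condition is finite. They do so in terms of the Kalman--Yakubovich--Popov (KYP) inequality, of storage functions, and of the Lur'e equation. They also determine the infimum and the optimal controls.

For ordinary deterministic systems, the role of the KYP inequality and its maximal solution goes back to \citet{Wil71}; see also \citet{Mol77}. That the optimal cost yields a rank-minimizing solution is studied by \citet{Sch83} and \citet{Gee91}. \citet{Rei11} analyzes the Lur'e equation through deflating subspaces of even matrix pencils, and \citet{RRV15} carry this over to descriptor systems. \citet{IR17} use the Kronecker and Smith--McMillan structures to characterize when the output of a system can be made arbitrarily small. The deterministic descriptor problem is solved by \citet{RV19} on the basis of the Lur'e equation. More recently, \citet{HR26} treat stabilizable deterministic systems in infinite dimensions, assuming that a quadratic storage function is given.

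The proof of \citet{MPV} takes its main steps from this theory. It uses a feedback equivalence form and quotes Theorems~3.11, 3.13 and~4.5 of \citet{RV19}. It then argues by analogy that the residual cost can be made arbitrarily small in the presence of noise.

The proof given here uses none of these results. It has three steps.
\begin{enumerate}[1.]
\item The noise-free optimal cost over square-integrable trajectories is a quadratic form, and this form is the maximal KYP solution (Theorem~\ref{thm:value}).
\item A KYP solution can be enlarged exactly when an associated pencil has a certain left null vector (Lemma~\ref{lem:key}). This one fact of linear algebra gives both the existence and the maximality of stabilizing solutions of the Lur'e equation.
\item Convolving nearly optimal noise-free trajectories with the noise gives nearly optimal stochastic ones (Lemma~\ref{lem:conv}).
\end{enumerate}
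Besides basic analysis and linear algebra, we need only the Hautus test for stabilizability and standard It\^o calculus.

Step~1 is the classical argument of \citet{Wil71} and \citet{Mol77}, and step~3 is Duhamel's principle. Our description of the solutions by a Wong sequence is also known; see \citet{PZ17} and, for stochastic systems, \citet{LWW26}. The main simplification is step~2. One half of it is a state-space version of the familiar device of reflecting an unstable zero of a spectral factor. The other half combines the contraction argument of \citet{Dou66} with a Cayley transform, which \citet{PR11} apply to Lur'e equations for numerical purposes.

\section{Formulation of the problem}

Following \citet{MPV}, we multiply $z(t)$ by $\e^{\beta t}$ and rename $A+\beta E$ as $A$. This moves the discount from the cost to the noise. With
\[
\cE=\begin{bmatrix}E&0\end{bmatrix},\qquad \cA=\begin{bmatrix}A&B\end{bmatrix},\qquad \xi=\cE z=Ex,
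\]
the system and the cost on an interval $\mathcal I\subseteq\Rp$ become
\begin{equation}\label{eq:sys}
\dd\,\cE z(t)=\cA z(t)\,\dd t+\e^{\beta t}N\,\dd w(t),\qquad
J(z,\mathcal I)=\bE\int_{\mathcal I}z\T Mz\,\dd t .
\end{equation}
All results below refer to this form, as do the theorems of \citet{MPV}.

A \emph{solution} on $\mathcal I$ is a non-anticipating process $z$ such that $\bE\|z\|^2$ is locally integrable and, almost surely, the integrated form of \eqref{eq:sys} holds at all times. Thus $\xi$ is continuous. Solutions that agree almost everywhere are identified. The system is \emph{well-posed} if it has a solution on $\Rp$, and we assume this throughout. The \emph{system space} $\Vsys$ is the smallest subspace of $\R^{n+m}$ in which every solution lies almost everywhere. The space $\Vdiff$ consists of those $x_0\in\R^n$ for which some solution has $\xi(0)=Ex_0$. We write $\Lz(\mathcal V)$ for the square-integrable $\mathcal F_0$-measurable random vectors in a subspace $\mathcal V$.

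Call a solution on $\Rp$ \emph{admissible} if $\bE\|\xi(t)\|^2\to0$ as $t\to\infty$. For $\xi_0\in\Lz(E\Vdiff)$ the optimal cost is
\begin{equation}\label{eq:ocp}
W_+(\xi_0)=\inf\{J(z): z\text{ admissible},\ \xi(0)=\xi_0\},\qquad
J(z)=\liminf_{T\to\infty}J(z,[0,T]).
\end{equation}
One may instead use the upper limit, or admit only solutions whose cost converges, or converges absolutely. The proofs are unaffected, because the admissible solutions that we construct are square integrable on $\Rp\times\Omega$.

For symmetric matrices, $P\ge_{\mathcal V}P'$ and $P=_{\mathcal V}P'$ compare the quadratic forms on $\mathcal V$. The complexification of $\mathcal V$ is $\mathcal V_\C$, and $\|\cdot\|_{\rm F}$ is the Frobenius norm.

\section{Stochastic descriptor systems}

This section describes the solutions of \eqref{eq:sys} and shows how to build them from noise-free ones. The subspaces
\[
\cZ_0=\R^{n+m},\qquad \cZ_{k+1}=\{z:\cA z\in\cE\cZ_k\}
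\]
decrease, so they become equal to some $\cZ$. Put $\cX=\cE\cZ$ and $\cU=\cZ\cap\ker\cE$. Then $\cA\cZ\subseteq\cX$. Let $C:\cX\to\cZ$ be any linear right inverse of $\cE$. Each $z\in\cZ$ has a unique representation $z=C\xi+v$ with $\xi\in\cX$ and $v\in\cU$.

\begin{lemma}\label{lem:space}
We have $\im N\subseteq\cX$, $\Vsys=\cZ$ and $E\Vdiff=\cX$. The solutions are the processes $z=C\xi+v$ with
\begin{equation}\label{eq:sde}
\dd\xi=(\cA C\xi+\cA v)\,\dd t+\e^{\beta t}N\,\dd w ,
\end{equation}
where the initial value in $\cX$ and the input $v$ in $\cU$ are free, subject to the measurability and integrability required of a solution.
\end{lemma}

\begin{proof}
Suppose that a solution lies in $\cZ_k$ almost everywhere, and let $c\perp\cE\cZ_k$. The continuous It\^o process $c\T\xi$ vanishes, so its quadratic variation and its drift vanish. Hence $c\T N=0$, and $c\T\cA z=0$ almost everywhere. This gives $\im N\subseteq\cE\cZ_k$ and $z\in\cZ_{k+1}$ almost everywhere. By induction and well-posedness, all solutions lie in $\cZ$ and $\im N\subseteq\cX$.

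For $\cZ$-valued processes, \eqref{eq:sys} is the ordinary linear stochastic equation \eqref{eq:sde} in $\cX$. It is solvable for every initial value and input. A constant $v$ gives a continuous solution with any prescribed $z(0)\in\cZ$, so no smaller subspace contains all solutions.
\end{proof}

For $H=\begin{bmatrix}K&L\end{bmatrix}\in\R^{q\times(n+m)}$, $q\ge0$, define
\[
\Pi_H(\lambda)=\begin{bmatrix}\cA-\lambda\cE\\H\end{bmatrix}
=\begin{bmatrix}A-\lambda E&B\\K&L\end{bmatrix}.
\]
A \emph{null pair at $\lambda\in\C$} is a nonzero $(a,b)\in\cX_\C\times\C^q$ such that
\begin{equation}\label{eq:null}
a^*\cA z=\lambda\,a^*\cE z+b^*Hz\qquad\text{for all }z\in\cZ .
\end{equation}

\begin{lemma}\label{lem:rank}
There is a null pair at $\lambda$ if and only if $\rk\Pi_H(\lambda)<n+q$. There is one with $b=0$ if and only if $\rk(\cA-\lambda\cE)<n$. Moreover, $\ker(\cA-\lambda\cE)\subseteq\cZ_\C$ and $\dim\cU=m$.
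\end{lemma}

\begin{proof}
Let $(\cA-\lambda\cE)z\in\cX_\C$. If $z\in(\cZ_k)_\C$, then $\cA z\in\cE(\cZ_k)_\C$, that is, $z\in(\cZ_{k+1})_\C$. Hence $z\in\cZ_\C$. So the map $\C^{n+m}/\cZ_\C\to\C^n/\cX_\C$ induced by $\cA-\lambda\cE$ is injective for every $\lambda$. It is onto when $\det(\lambda E-A)\ne0$. The two quotients therefore have the same dimension, which gives $\dim\cU=m$, and the induced map is bijective for every $\lambda$.

It follows that $\Pi_H(\lambda)$ is onto if and only if its restriction $\cZ_\C\to\cX_\C\times\C^q$ is onto. The latter says that there is no null pair at $\lambda$. The second claim is the case $q=0$.
\end{proof}

For $\xi_0\in\cX$, let $\cB(\xi_0)$ be the set of deterministic $z\in L^2(\Rp,\cZ)$ with $\cE z(t)=\xi_0+\int_0^t\cA z\,\dd s$ for all $t$. For such $z$ both $\xi$ and $\dot\xi$ are square integrable, so $\xi(t)\to0$. Fix an orthonormal basis $e_1,\dots,e_r$ of $\cX$.

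\begin{lemma}\label{lem:conv}
Let $z_i\in\cB(e_i)$, $\Theta(t)=\sum_iz_i(t)e_i\T$ and $\xi_0\in\Lz(\cX)$. Then
\begin{equation}\label{eq:conv}
z(t)=\Theta(t)\xi_0+\int_0^t\Theta(t-s)N\e^{\beta s}\,\dd w(s)
\end{equation}
defines a square-integrable admissible solution with $\xi(0)=\xi_0$. For every $H$ it satisfies
\begin{equation}\label{eq:convbound}
\bE\int_0^\infty\|Hz\|^2\,\dd t\le\Big(\bE\|\xi_0\|^2+\frac{\|N\|_{\rm F}^2}{2|\beta|}\Big)\sum_{i=1}^r\int_0^\infty\|Hz_i\|^2\,\dd t .
\end{equation}
\end{lemma}

\begin{proof}
The integral in \eqref{eq:conv} is adapted and mean-square continuous, so it has a progressively measurable version. On $\cX$ we have $\cE\Theta(t)=I+\int_0^t\cA\Theta\,\dd s$. We insert this into \eqref{eq:conv} and exchange the integrals, whose integrand is deterministic and square integrable. For each $t$ this gives, almost surely,
\[
\cE z(t)=\xi_0+\int_0^t\cA z\,\dd s+\int_0^t\e^{\beta s}N\,\dd w(s)=:\xi(t).
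\]
The version $z+C(\xi-\cE z)$ satisfies this for all $t$ at once. By the It\^o isometry,
\begin{equation}\label{eq:iso}
\bE\|Hz(t)\|^2\le\|H\Theta(t)\|_{\rm F}^2\,\bE\|\xi_0\|^2+\|N\|_{\rm F}^2\int_0^t\|H\Theta(t-s)\|_{\rm F}^2\,\e^{2\beta s}\,\dd s .
\end{equation}
Integration in $t$ gives \eqref{eq:convbound}, and $H=I$ shows square integrability. Since $\cE\Theta$ is bounded and tends to zero, admissibility follows from \eqref{eq:iso} with $H=\cE$ by dominated convergence.
\end{proof}

\begin{definition}
The system is \emph{mean-square stabilizable} if for every $\xi_0\in\Lz(\cX)$ there is a solution with $\xi(0)=\xi_0$ and $\bE\|z(t)\|^2\to0$.
\end{definition}

This is the behavioral notion of \citet{MPV}, since the past of a solution constrains its future only through $\xi(0)$. We use the test of \citet{Hau70}: if $\begin{bmatrix}F_0-\lambda I&G\end{bmatrix}$ is onto whenever $\re\lambda\ge0$, then $F_0+GK_0$ is Hurwitz for some $K_0$, i.e., all its eigenvalues have negative real part.

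\begin{lemma}\label{lem:stab}
The following are equivalent.
\begin{enumerate}[a)]
\item The system is mean-square stabilizable.
\item Every deterministic $\xi_0\in\cX$ is the initial value of an admissible solution.
\item $\rk(\cA-\lambda\cE)=n$ whenever $\re\lambda\ge0$.
\end{enumerate}
In this case $C$ can be chosen so that $F=\cA C:\cX\to\cX$ is Hurwitz, and then $C\e^{Ft}\xi_0\in\cB(\xi_0)$ for all $\xi_0\in\cX$.
\end{lemma}

\begin{proof}
Clearly a) implies b). If c) fails, there is a null pair $(a,0)$ at some $\lambda$ with $\re\lambda\ge0$. Every solution then has $\bE\,a^*\xi(t)=\e^{\lambda t}\,\bE\,a^*\xi(0)$, so b) fails whenever $a^*\xi_0\ne0$.

If c) holds, Lemma~\ref{lem:rank} shows that the pair $(\cA C,\cA|_{\cU})$ passes the Hautus test. Adding the resulting map $K_0:\cX\to\cU$ to $C$ makes $F$ Hurwitz. Now \eqref{eq:iso} with $\Theta(t)=C\e^{Ft}$ and $H=I$ gives a).
\end{proof}

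\section{The optimal control problem}

We now turn to problem \eqref{eq:ocp}.

\begin{definition}
The problem is \emph{feasible} if $W_+(\xi_0)$ is finite for all $\xi_0\in\Lz(\cX)$. An admissible solution with $J(z)=W_+(\xi(0))$ is an \emph{optimal control}. The problem is \emph{regular} if each $\xi_0\in\Lz(\cX)$ has exactly one optimal control.
\end{definition}

\subsection{Feasibility of the problem}

\begin{definition}
A \emph{storage function} is a twice continuously differentiable $V:\cX\to\R$ such that, with $h=\frac12\tr(N\T\nabla^2V\,N)$,
\begin{equation}\label{eq:diss}
\bE\,V(\xi(t_1))+\bE\int_{t_1}^{t_2}\e^{2\beta t}h(\xi(t))\,\dd t\le\bE\,V(\xi(t_2))+J(z,[t_1,t_2])
\end{equation}
for all $0\le t_1\le t_2<\infty$ and all solutions on $[t_1,t_2]$. The expectations are understood as absolutely convergent integrals.
\end{definition}

The term $\e^{2\beta t}h$ is the It\^o correction, called $\mu_N$ by \citet{MPV}. Their definition prints $w(t)\T(\cdot)w(t)$ in place of the trace, but their computations use the trace, as we do.

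For symmetric $P\in\R^{n\times n}$ put
\[
D_P(z)=2(\cE z)\T P\cA z+z\T Mz
=z\T\begin{bmatrix}A\T PE+E\T PA+Q&E\T PB+S\\B\T PE+S\T&R\end{bmatrix}z .
\]
The \emph{KYP inequality} asks that $D_P\ge0$ on $\cZ$. A solution $P_+$ is \emph{maximal} if $P_+\ge_\cX P$ for every solution $P$. Every solution has a \emph{factor}, that is, a matrix $H=\begin{bmatrix}K&L\end{bmatrix}\in\R^{q\times(n+m)}$ with
\begin{equation}\label{eq:lure}
D_P(z)=\|Hz\|^2\qquad\text{for all }z\in\cZ .
\end{equation}
Taking for $q$ the rank of $D_P$ on $\cZ$, we can achieve $H\cZ=\R^q$.

If \eqref{eq:lure} holds, It\^o's formula for $V(\xi)=\xi\T P\xi$ gives, for every solution,
\begin{multline}\label{eq:ito}
\bE\,V(\xi(t_2))+J(z,[t_1,t_2])\\
=\bE\,V(\xi(t_1))+\int_{t_1}^{t_2}\e^{2\beta t}\tr(N\T PN)\,\dd t+\bE\int_{t_1}^{t_2}\|Hz\|^2\,\dd t .
\end{multline}
The stochastic integral has mean zero because $\xi$ is locally square integrable. In particular, $V$ is a storage function. For admissible $z$ with $\xi(0)=\xi_0$, letting $t_2\to\infty$ yields
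\begin{equation}\label{eq:square}
J(z)=\bE[\xi_0\T P\xi_0]-\frac1{2\beta}\tr(PNN\T)+\bE\int_0^\infty\|Hz\|^2\,\dd t .
\end{equation}
The same computation without noise gives
\begin{equation}\label{eq:detsquare}
J(z)=\xi_0\T P\xi_0+\int_0^\infty\|Hz\|^2\,\dd t\qquad\text{for }z\in\cB(\xi_0).
\end{equation}

\begin{theorem}\label{thm:value}
Let the system be well-posed. Suppose that the problem is feasible, or that the system is mean-square stabilizable and has a storage function. Then the system is mean-square stabilizable, and the KYP inequality has a maximal solution $P_+$ with
\begin{equation}\label{eq:value}
\xi_0\T P_+\xi_0=V_+(\xi_0):=\inf_{z\in\cB(\xi_0)}J(z)\qquad\text{for all }\xi_0\in\cX .
\end{equation}
\end{theorem}

\begin{proof}
Feasibility implies condition b) of Lemma~\ref{lem:stab}. So in both cases the system is mean-square stabilizable, and we may take $F=\cA C$ Hurwitz. The trajectory $C\e^{Ft}\xi_0$ shows that $V_+(\xi_0)\le\gamma\|\xi_0\|^2$ for some constant $\gamma$.

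\emph{Step 1: $V_+$ is finite.} Let $z^\circ$ be the solution \eqref{eq:conv} with $\Theta(t)=C\e^{Ft}$ and initial value zero. It is a centered Gaussian process. Hence for $z\in\cB(\xi_0)$ and $\varepsilon\in\R$,
\[
J(z+\varepsilon z^\circ,\mathcal I)=J(z,\mathcal I)+\varepsilon^2J(z^\circ,\mathcal I).
\]
The solution $z+z^\circ$ is admissible. In the feasible case we conclude that $J(z)\ge W_+(\xi_0)-J(z^\circ)$, a finite bound independent of $z$.

If instead $V$ is a storage function, we start at a late time $s$, when the noise is small. The process $z(t-s)+\int_s^tC\e^{F(t-\tau)}N\e^{\beta\tau}\,\dd w(\tau)$ is a solution on $[s,s+T]$. At time $s+t$ it has the law of $z(t)+\varepsilon z^\circ(t)$, where $\varepsilon=\e^{\beta s}$. With $\xi=\cE z$ and $\xi^\circ=\cE z^\circ$, inequality \eqref{eq:diss} reads
\begin{multline}\label{eq:late}
V(\xi_0)+\varepsilon^2\int_0^T\e^{2\beta t}\,\bE\,h\big(\xi(t)+\varepsilon\xi^\circ(t)\big)\,\dd t\\
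\le\bE\,V\big(\xi(T)+\varepsilon\xi^\circ(T)\big)+J(z,[0,T])+\varepsilon^2J(z^\circ,[0,T]).
\end{multline}
Letting $\varepsilon\to0$ and then $T\to\infty$ gives the bound $J(z)\ge V(\xi_0)-V(0)$.

The first limit needs no growth condition on $V$. Let $g$ be standard Gaussian in $\cX$ and $0<\varepsilon\le1$. The density of $\varepsilon g$ divided by that of $g$ equals
\[
\varepsilon^{-r}\exp\big(-\tfrac12\|y\|^2(\varepsilon^{-2}-1)\big)\le\exp\big(\tfrac12(r-\|y\|^2)(\varepsilon^{-2}-1)\big).
\]
For $\|y\|^2>r$ this is at most one and tends to zero with $\varepsilon$. So every continuous $f$ with $\bE|f(g)|<\infty$ satisfies
\[
\bE|f(\varepsilon g)|\le\max_{\|y\|^2\le r}|f(y)|+\bE|f(g)|,\qquad \bE f(\varepsilon g)\to f(0).
\]
Now $\xi^\circ(t)$ has the law of $\Sigma(t)g$ with $\Sigma$ bounded on $[0,T]$, and the terms of \eqref{eq:late} converge absolutely for $\varepsilon=1$. Thus the integral on its left stays bounded, and the expectation on its right tends to $V(\xi(T))$.

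\emph{Step 2: $V_+$ is quadratic.} The map $(z,z')\mapsto(z+z',z-z')$ is a bijection from $\cB(\xi)\times\cB(\eta)$ onto $\cB(\xi+\eta)\times\cB(\xi-\eta)$. Taking infima in the parallelogram law for $J$ gives
\[
V_+(\xi+\eta)+V_+(\xi-\eta)=2V_+(\xi)+2V_+(\eta).
\]
By the usual polarization argument \citep{JvN35}, the symmetric function $p(\xi,\eta)=\frac12\big(V_+(\xi+\eta)-V_+(\xi)-V_+(\eta)\big)$ is additive in each variable, and $p(\xi,\xi)=V_+(\xi)$. Scaling of trajectories gives $V_+(t\xi)=t^2V_+(\xi)$. Together with $V_+\le\gamma\|\cdot\|^2$, this shows that the additive function $t\mapsto p(t\xi,\eta)$ is bounded above on $[-1,1]$. It is therefore linear. Hence \eqref{eq:value} holds for some symmetric $P_+$.

\emph{Step 3: $P_+$ is a maximal solution.} Given $z_0\in\cZ$, let $z$ be the noise-free solution of \eqref{eq:sde} with constant $v$ and $z(0)=z_0$. Continuing it after time $t$ by an arbitrary element of $\cB(\xi(t))$ shows that
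\[
V_+(\xi(0))\le J(z,[0,t])+V_+(\xi(t)).
\]
Differentiation at $t=0$ gives $D_{P_+}(z_0)\ge0$. For any KYP solution $P$, \eqref{eq:detsquare} gives $P_+\ge_\cX P$.
\end{proof}

\begin{definition}
A triple $(P,K,L)$ with $P=P\T$ solves the \emph{Lur'e equation} if $H=\begin{bmatrix}K&L\end{bmatrix}$ satisfies \eqref{eq:lure} and $\Pi_H(s)$ has rank $n+q$ over $\R[s]$. It is \emph{stabilizing} if
\begin{equation}\label{eq:stabsol}
\rk\Pi_H(\lambda)=n+q\qquad\text{whenever }\re\lambda>0 .
\end{equation}
\end{definition}

Condition \eqref{eq:stabsol} implies the rank condition over $\R[s]$. It also implies $H\cZ=\R^q$, since otherwise some $(0,b)$ would be a null pair at every $\lambda$. We will further need the condition
\begin{equation}\label{eq:axis}
\rk\begin{bmatrix}A-\mathrm i\omega E&B\end{bmatrix}=n\qquad\text{for all }\omega\in\R .
\end{equation}
Say that a KYP solution $P$ \emph{can be enlarged} if some KYP solution $P'$ satisfies $P'\ge_\cX P$ but not $P'=_\cX P$. The next lemma is the core of the proof.

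\begin{lemma}\label{lem:key}
Let $P$ be a KYP solution, and let $H$ be a factor with $H\cZ=\R^q$. The following are equivalent.
\begin{enumerate}[a)]
\item $P$ can be enlarged.
\item There is a null pair $(a,b)$ at some $\lambda$ with $\|b\|^2\le\re\lambda$.
\item At least one of \eqref{eq:stabsol} and \eqref{eq:axis} fails.
\end{enumerate}
\end{lemma}

\begin{proof}
Null pairs can be scaled. So b) says that there is a null pair with $\re\lambda>0$, or one with $\re\lambda=0$ and $b=0$. By Lemma~\ref{lem:rank}, this is c). In the rest of the proof $z$ ranges over $\cZ$, and $y=Hz$.

b) $\Rightarrow$ a). Put $P'=P+2\re(aa^*)$ and $\alpha=a^*\cE z$. By \eqref{eq:null},
\[
D_{P'}(z)=\|y\|^2+4\re\big(\bar\alpha(\lambda\alpha+b^*y)\big)
=\|y+2\alpha b\|^2+4\big(\re\lambda-\|b\|^2\big)|\alpha|^2\ge0 .
\]
If $a=0$, then \eqref{eq:null} and $H\cZ=\R^q$ would force $b=0$. Thus $0\ne a\in\cX_\C$, and $P'$ enlarges $P$.

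a) $\Rightarrow$ b). Write $P'-P=_\cX2Y\T Y$, where $Y$ has $k\ge1$ linearly independent rows, all in $\cX$. Put $\eta=Y\cE z$ and $\zeta=Y\cA z$, and note that $\eta$ ranges over all of $\R^k$. Since $\cE z,\cA z\in\cX$, we have $0\le D_{P'}(z)=\|y\|^2+4\eta\T\zeta$. Equivalently,
\[
\|\zeta-\eta\|^2\le\|\zeta+\eta\|^2+\|y\|^2 .
\]
So $(\zeta+\eta,y)\mapsto\zeta-\eta$ is a well-defined linear contraction on a subspace of $\R^{k+q}$. Extend it by zero on the orthogonal complement. This gives a matrix $\begin{bmatrix}\Gamma_1&\Gamma_2\end{bmatrix}$ of norm at most one with
\[
\zeta-\eta=\Gamma_1(\zeta+\eta)+\Gamma_2y .
\]
Choose a unit left eigenvector $c\in\C^k$ of $\Gamma_1$, say $c^*\Gamma_1=\nu c^*$. Then
\[
|\nu|^2+\|c^*\Gamma_2\|^2\le1,\qquad (1-\nu)\,c^*\zeta=(1+\nu)\,c^*\eta+c^*\Gamma_2y .
\]
If $\nu=1$, then $c^*\Gamma_2=0$ and hence $c^*\eta=0$ for all $\eta\in\R^k$, which is impossible. Dividing by $1-\nu$, we obtain \eqref{eq:null} with
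\[
a=Y\T c\ne0,\qquad b^*=\frac{c^*\Gamma_2}{1-\nu},\qquad\lambda=\frac{1+\nu}{1-\nu}.
\]
Finally, $\re\lambda=(1-|\nu|^2)/|1-\nu|^2\ge\|b\|^2$.
\end{proof}

We can now prove the main theorem. Statements a)--d) and i)--iii) are those of \citet[Theorem~2]{MPV}. Statement e) is explained in Remark~\ref{rem:d}.

\begin{theorem}\label{thm:main}
Let $sE-A$ be regular, let $\beta<0$, let the system \eqref{eq:sys} be well-posed, and let $M$ be symmetric. The following are equivalent.
\begin{enumerate}[a)]
\item Problem \eqref{eq:ocp} is feasible.
\item The system is mean-square stabilizable and the KYP inequality has a maximal solution.
\item The system is mean-square stabilizable and has a storage function.
\item The Lur'e equation has a stabilizing solution $(P_+,K,L)$ in which $P_+$ is a maximal KYP solution.
\item The Lur'e equation has a stabilizing solution, and \eqref{eq:axis} holds.
\end{enumerate}
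Suppose that they hold, and let $(P_+,K,L)$ be any stabilizing solution. Then $P_+$ is maximal, and for all $x_0\in\Lz(\Vdiff)$ the following hold.
\begin{enumerate}[i)]
\item $W_+(Ex_0)=\tr\big(P_+\bE[Ex_0(Ex_0)\T]\big)-\frac1{2\beta}\tr(P_+NN\T)$.
\item Every admissible solution with $Ex(0)=Ex_0$ satisfies
\[
J(z)=\tr\big(P_+\bE[Ex_0(Ex_0)\T]\big)-\frac1{2\beta}\tr(P_+NN\T)+\int_0^\infty\bE\|Kx+Lu\|^2\,\dd t .
\]
\item Such a solution is an optimal control if and only if $\bE\|Kx(t)+Lu(t)\|^2=0$ for almost all $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:value}, each of a) and c) implies b).

A maximal solution cannot be enlarged. By Lemma~\ref{lem:key}, its existence therefore implies \eqref{eq:axis}, and each of its factors with $H\cZ=\R^q$ satisfies \eqref{eq:stabsol}. This proves b) $\Rightarrow$ d) $\Rightarrow$ e).

Assume e). By \eqref{eq:stabsol}, \eqref{eq:axis} and Lemma~\ref{lem:stab}, the system is mean-square stabilizable. With \eqref{eq:ito} this gives c). Lemma~\ref{lem:conv} with $\Theta(t)=C\e^{Ft}$ gives $W_+<\infty$, and \eqref{eq:square} gives $W_+>-\infty$. So a) holds too, and all five statements are equivalent.

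Now let $(P_+,K,L)$ be any stabilizing solution. By Lemma~\ref{lem:key}, $P_+$ cannot be enlarged. It therefore agrees on $\cX$ with the maximal solution of Theorem~\ref{thm:value}. So it is maximal and satisfies \eqref{eq:value}.

Statement ii) is \eqref{eq:square}. For every $\delta>0$, \eqref{eq:value} and \eqref{eq:detsquare} provide $z_i\in\cB(e_i)$ with $\int_0^\infty\|Hz_i\|^2\,\dd t<\delta$. By Lemma~\ref{lem:conv}, the last term in ii) thus has infimum zero. This proves i), and iii) follows from i) and ii).
\end{proof}

\begin{remark}\label{rem:d}
In their statement d), \citet{MPV} reuse the symbol $P_+$ from b) without repeating that it is maximal. If one reads it as an arbitrary symmetric matrix, then \eqref{eq:axis} has to be added, as in e). For example, take $n=m=1$, $E=R=1$ and $A=B=N=Q=S=0$. Then $(0,0,1)$ is a stabilizing solution. But the state is constant, so $W_+(x_0)=\infty$ for $x_0\ne0$.
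\end{remark}

\subsection{Regularity of the problem}

The same description of the solutions gives Theorem~3 of \citet{MPV}, again without the deterministic theory.

\begin{theorem}
Under the assumptions of Theorem~\ref{thm:main}, let the problem be feasible and let $(P_+,K,L)$ be a stabilizing solution, with $H=\begin{bmatrix}K&L\end{bmatrix}$. The problem is regular if and only if both
\begin{gather}
\ker\Pi_H(\mathrm i\omega)=\{0\}\qquad\text{for all }\omega\in\R,\label{eq:r1}\\
\begin{bmatrix}\cE\\0\end{bmatrix}\cZ+\begin{bmatrix}\cA\\H\end{bmatrix}\cU
=\begin{bmatrix}\cE\\0\end{bmatrix}\cZ+\begin{bmatrix}\cA\\H\end{bmatrix}\cZ\label{eq:r2}
\end{gather}
hold. Here $\cZ=\Vsys$ and $\cU=(\ker E\times\R^m)\cap\Vsys$.
\end{theorem}

\begin{proof}
Since $\cA\cZ\subseteq\cX=\cE\cZ$, condition \eqref{eq:r2} means that $H\cU=H\cZ=\R^q$. It is necessary for regularity. Indeed, an optimal control $z=C\xi+v$ satisfies $HC\xi=-Hv\in H\cU$ almost everywhere. By continuity $HC\xi(0)\in H\cU$, and $\xi(0)\in\cX$ is arbitrary.

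So assume \eqref{eq:r2}. We can then choose $C$ with $HC=0$. Put $F=\cA C$ and $\cU_0=\cU\cap\ker H$. By Theorem~\ref{thm:main}, the optimal controls are the admissible solutions of \eqref{eq:sde} with $v\in\cU_0$. We show that regularity and \eqref{eq:r1} are each equivalent to
\begin{equation}\label{eq:r3}
\cU_0=\{0\}\quad\text{and}\quad F\text{ is Hurwitz}.
\end{equation}

Under \eqref{eq:r3}, the only candidate is $v=0$, and it is admissible by Lemma~\ref{lem:conv}. Conversely, let the problem be regular. The argument of Lemma~\ref{lem:stab}, with inputs in $\cU_0$, shows that $F$ becomes Hurwitz after adding a map $\cX\to\cU_0$ to $C$. Every input $v(t)=\e^{-t}v_0$ with $v_0\in\cU_0$ then gives an optimal control, so uniqueness forces \eqref{eq:r3}.

By Lemma~\ref{lem:rank},
\[
\ker\Pi_H(\lambda)=\{C\xi+v:\ \xi\in\cX_\C,\ v\in(\cU_0)_\C,\ (F-\lambda I)\xi+\cA v=0\}.
\]
Thus \eqref{eq:r3} implies \eqref{eq:r1}. Conversely, \eqref{eq:r1} forces $\cU_0=\{0\}$ by counting dimensions. Then $q=\dim\cU=m$ and $\Pi_H$ is square. By \eqref{eq:stabsol} and \eqref{eq:r1}, its kernel is trivial whenever $\re\lambda\ge0$, so $F$ is Hurwitz.
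\end{proof}

\section{Conclusions and Outlook}

We have reproved the feasibility and regularity theorems of \citet{MPV} for well-posed systems with a regular pencil, at arbitrary index and for arbitrary symmetric weights. Lemma~\ref{lem:key} takes the place of the structure theory of the Lur'e equation. Minimizing sequences need no separate construction: they come with the infimum \eqref{eq:value}, and Lemma~\ref{lem:conv} transfers them to the noisy system.

That transfer relies on the noise being additive. For multiplicative noise the convolution formula is not available and the KYP inequality contains further terms. This case is not covered by the present argument.

\end{document}
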